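\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\fs}{f_{\mathsf s}}

\begin{document}

\title{Worst-case gain bounds for discrete-time distributed algorithms whose blended dynamics contracts in a non-Euclidean norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heo, Shim, and Lee showed that a discrete-time network follows its blended dynamics if the latter contracts in a Euclidean norm and a common gain exceeds a threshold that does not involve the state dimension $m$. This paper determines how far that result extends to other norms. Suppose that the blended dynamics contracts at rate $\rho$ in some norm, in which the node functions and their deviations from the blended vector field are $L$-Lipschitz. We show that the approximation property remains valid, but that the threshold must grow with $m$. Consider undirected networks whose coupling matrix has its nontrivial eigenvalues in $[0,\lambda]$. As $m\to\infty$, the gain required in the worst case over norms, networks, and node functions is
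\[
\frac{L^2}{\rho}\,\frac{\operatorname{AGM}(1,\lambda)}{\pi(1-\lambda)}\,\ln m,
\]
with relative error at most $2\rho/L+o(1)$, where $\operatorname{AGM}$ is the arithmetic--geometric mean. The lower bound comes from linear agents on the coset graph of a Reed--Solomon code, which diverge under both the explicit and the implicit update. For $\ell_p$ norms, with $\lambda\ge1/2$ and $L\ge10\rho$, we determine the required gain up to absolute constants.
\end{abstract}

\section{Introduction}

A network of heterogeneous agents is easier to design when its collective behavior can be read from one low-order system. The blended dynamics approach provides such a system, both in continuous time~\cite{JKim,LeeShim} and in discrete time~\cite{JWKim}. Its main attraction is that only this system has to be stable.

Heo, Shim, and Lee~\cite{HSL} recently developed the approach for algorithms in which agent $i\in\mathcal N:=\{1,\dots,N\}$ runs
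\begin{equation}\label{eq:source}
x_i[n+1]=\frac{a_i}{k}f_i(x_i[\,\cdot\,])+b_ix_i[n]+c_i\sum_{j\in\mathcal N_i}\alpha_{ij}x_j[n].
\end{equation}
Here, $x_i\in\R^m$ is the state, $f_i$ is the node function, $\alpha_{ij}$ is the weight of the edge from neighbor $j\in\mathcal N_i$, and $k>0$ is a common gain. The symbol $[\,\cdot\,]$ stands for $[n]$ in the explicit update and for $[n+1]$ in the implicit update. If the blended dynamics contracts in a weighted Euclidean norm, then \cite[Theorem~2]{HSL} gives an ultimate error of order $1/k$ above a computable threshold. For instance, suppose that $a_i=1$, that the coupling matrix is symmetric and stochastic with second largest eigenvalue modulus $\lambda$, and that the norm is unweighted. The threshold for the implicit update is then
\begin{equation}\label{eq:old}
\frac{2L+2L^2/\rho}{1-\lambda},
\end{equation}
where $L$ is the Lipschitz constant and $\rho$ is the contraction rate. The explicit update needs at most $L^2/(2\rho)$ more. Neither $m$ nor $N$ appears, so three numbers suffice to select the gain.

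Broader stability conditions are left for future work in~\cite{HSL}. A natural one is contraction in an arbitrary norm, since many nonlinear models, including neural networks, are analyzed in $\ell_1$ or $\ell_\infty$ norms~\cite{DJB,DPB}. We ask whether the approximation result survives this change, and whether $L$, $\rho$, and $\lambda$ still suffice to select the gain.

Section~\ref{sec:analysis} answers the first question positively and the second negatively. For undirected networks with nonnegative spectrum, the worst-case gain grows like $\sigma(\lambda)(L^2/\rho)\ln m$, with relative error at most $2\rho/L+o(1)$, where
\begin{equation}\label{eq:sigma}
\sigma(\lambda):=\frac{\operatorname{AGM}(1,\lambda)}{\pi(1-\lambda)}.
\end{equation}
In this statement, $L$ bounds the Lipschitz constants of the node functions and of their deviations from the blended vector field. Section~\ref{sec:design} constructs the network that gives the lower bound. Its blended dynamics is simply $\dot{\mathsf s}=-\rho\mathsf s$, and yet it has exponentially growing solutions. The logarithm therefore cannot be removed by a better analysis. Section~\ref{sec:lp} shows that it is already needed for the $\ell_1$ and $\ell_\infty$ norms.

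Non-Euclidean contraction has been used to prove synchronization of identical agents~\cite{AS,JCB}, where the heterogeneity that drives our example is absent. The closest quantitative results come from metric geometry. Matou\v sek~\cite{Mat} showed that the Poincar\'e inequality of an expander loses a factor of order $p$ for $\ell_p$-valued functions with large $p$. Naor~\cite{Naor} showed that the loss is of order at most $\ln m$ for every $m$-dimensional norm. These works suggest the orders of growth found here, but they do not concern the stability of \eqref{eq:source}. To our knowledge, both the necessity of a logarithmic gain and the constant \eqref{eq:sigma} are new, the latter even for the plain consensus iteration (Remark~\ref{rem:consensus}).

Several tools are borrowed. Playing a Hilbert space estimate against the contractivity of a Markov semigroup goes back to Pisier's logarithmic bound on the Rademacher projection~\cite{Pisier}. Quotients of a Hamming space by a code were used for nonembeddability results by Khot and Naor~\cite{KN}. We also use Fekete-type points~\cite{ST} and random sampling of Fourier characters~\cite{BS}. The longer proofs are collected in the Appendix.

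\textbf{Note for reading:} Every statement about the network applies to both updates. We write $\sigma$ for $\sigma(\lambda)$ when the argument is clear.

\subsection{Notation and preliminaries}

The symbol $\|\cdot\|$ denotes an arbitrary norm on $\R^m$. By John's theorem~\cite{John}, there is an inner-product norm $|\cdot|$ with
\begin{equation}\label{eq:john}
|x|\le\|x\|\le\sqrt m\,|x|,\qquad x\in\R^m.
\end{equation}
Gauss's formula for the arithmetic--geometric mean~\cite{BB} reads
\begin{equation}\label{eq:gauss}
\mathsf K:=\int_0^{\pi/2}\frac{d\tau}{\sqrt{\cos^2\tau+\lambda^2\sin^2\tau}}=\frac{\pi}{2\operatorname{AGM}(1,\lambda)}.
\end{equation}
Thus $2\sigma=1/((1-\lambda)\mathsf K)$, and $\sigma$ is continuous on $(0,1)$.

Under the standing assumptions of~\cite{HSL}, the coupling matrix of \eqref{eq:source} is primitive with spectral radius one. Let $\mathsf p$ and $\mathsf q$ be its positive right and left eigenvectors, with $\mathsf q^\top\mathsf p=1$. Renaming $x_i/\mathsf p_i$ as $x_i$ and $a_if_i(\mathsf p_i\,\cdot)/\mathsf p_i$ as $f_i$ turns \eqref{eq:source} into
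\begin{equation}\label{eq:net}
x_i[n+1]=\frac1kf_i(x_i[\,\cdot\,])+\sum_{j=1}^NP_{ij}x_j[n].
\end{equation}
Here, $P$ is a primitive stochastic matrix with stationary distribution $\zeta_i=\mathsf p_i\mathsf q_i$. We work with \eqref{eq:net} and $N\ge2$ throughout. The blended dynamics is
\begin{equation}\label{eq:blend}
\dot{\mathsf s}=\fs(\mathsf s):=\sum_{i=1}^N\zeta_if_i(\mathsf s).
\end{equation}

For $x=(x_i)_{i\in\mathcal N}$ and $1\le r<\infty$, let $\|x\|_{\zeta,r}:=(\sum_i\zeta_i\|x_i\|^r)^{1/r}$ and $(Px)_i:=\sum_jP_{ij}x_j$. By Jensen's inequality, both $\|\sum_i\zeta_ix_i\|$ and $\|Px\|_{\zeta,r}$ are at most $\|x\|_{\zeta,r}$.

\section{Analysis under Contraction in an Arbitrary Norm}\label{sec:analysis}

We first give a sufficient gain for every norm and every strongly connected graph. We then show that its worst-case value over undirected networks is essentially necessary.

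\subsection{A sufficient gain}

\begin{assumption}\label{as:f}
The functions $f_i$ and $f_i-\fs$, $i\in\mathcal N$, are $L$-Lipschitz in $\|\cdot\|$. There is $\rho>0$ such that any two solutions of \eqref{eq:blend} satisfy
\[
\|\mathsf s_1(t)-\mathsf s_2(t)\|\le e^{-\rho t}\|\mathsf s_1(0)-\mathsf s_2(0)\|,\qquad t\ge0.
\]
\end{assumption}

The condition on $f_i-\fs$ affects only constants, since it follows from the condition on $f_i$ after doubling $L$. Under Assumption~\ref{as:f}, \eqref{eq:blend} has a unique equilibrium $s^*$, which attracts all its solutions. The implicit update is well posed for $k>L$.

The network enters through the quantity
\[
\Gamma:=\sum_{t=0}^\infty\gamma_t,\qquad
\gamma_t:=\max\Big\{\|P^tx\|_{\zeta,r}:\ \|x\|_{\zeta,r}\le1,\ \sum_i\zeta_ix_i=0\Big\}.
\]
It measures how long a disagreement survives under the coupling alone. Since $P$ is primitive, $1\le\Gamma<\infty$.

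\begin{theorem}\label{thm:suff}
Let Assumption~\ref{as:f} hold, fix $1\le r<\infty$, and define
\[
k^*:=\Big(\frac{L^2}{\rho}+2L\Big)\Gamma+\frac{2L^2}{\rho},\qquad \beta:=\max_i\|f_i(s^*)\|.
\]
For every $k>k^*$, every solution of \eqref{eq:net} satisfies
\begin{equation}\label{eq:error}
\limsup_{n\to\infty}\big\|(x_i[n]-s^*)_{i\in\mathcal N}\big\|_{\zeta,r}\le\Big(1+\frac L\rho\Big)\frac{\Gamma\beta}{k-k^*}.
\end{equation}
\end{theorem}

We take $r=2$ unless stated otherwise. Suppose that $\gamma_1\le\lambda<1$ for scalar states. For an inner-product norm, $\Gamma\le1/(1-\lambda)$, and $k^*$ has the order of \eqref{eq:old}. For a general norm, \eqref{eq:john} gives $\gamma_t\le\min\{1,\sqrt m\,\lambda^t\}$, so that
\begin{equation}\label{eq:naive}
\Gamma\le\frac{\ln m}{2\ln(1/\lambda)}+\frac{2}{1-\lambda}.
\end{equation}

\subsection{The worst case over undirected networks}

\begin{assumption}\label{as:P}
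The matrix $P$ satisfies $\zeta_iP_{ij}=\zeta_jP_{ji}$ for all $i,j$. Its eigenvalues other than the simple eigenvalue one lie in $[0,\lambda]$.
\end{assumption}

The first condition holds whenever $\alpha_{ij}=\alpha_{ji}$ in \eqref{eq:source}. The eigenvalues are then nonnegative if, for example, $b_i\ge1/2$ for all $i$. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $\lambda,\epsilon\in(0,1)$ and $L>2\rho>0$. The following statements hold for all sufficiently large $m$.
\begin{enumerate}
\item[(i)] For every norm on $\R^m$ and every network satisfying Assumptions~\ref{as:f} and~\ref{as:P},
\[
k^*\le(1+\epsilon)\,\sigma(\lambda)\Big(\frac{L^2}{\rho}+2L\Big)\ln m.
\]
In particular, all solutions are bounded and satisfy \eqref{eq:error} for every larger $k$.
\item[(ii)] There exist a norm on $\R^m$ and a network satisfying Assumptions~\ref{as:f} and~\ref{as:P} such that \eqref{eq:net} has an exponentially growing solution whenever
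\[
L<k\le(1-\epsilon)\,\sigma(\lambda)\Big(\frac{L^2}{\rho}-2L\Big)\ln m.
\]
Its graph is undirected, unweighted, and regular, its node functions are linear, and $\fs(\mathsf s)=-\rho\mathsf s$.
\end{enumerate}
\end{theorem}

Part (i) also holds when $L\le2\rho$, in which case part (ii) is vacuous. When $L/\rho$ is large, the two parts nearly meet. Essentially the same gain is then needed for boundedness as for the full approximation property, and the implicit update offers no advantage in the worst case.

\begin{remark}
The elementary estimate \eqref{eq:naive} does not have the correct constant. For $\lambda=1/2$, its coefficient of $\ln m$ is about $0.72$, whereas $\sigma(1/2)\approx0.46$. As $\lambda\to1$, the ratio of the two coefficients tends to $\pi/2$. For directed networks with $\gamma_1\le\lambda$ on scalar states, \eqref{eq:naive} and part (ii) determine the order of the worst-case gain. We do not determine its constant.
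\end{remark}

\begin{remark}
The blended dynamics in part (ii) contracts at rate $\rho$ in every norm, so \cite[Theorem~2]{HSL} also applies to it. There is no conflict with \eqref{eq:old}, because the Euclidean Lipschitz constants of the node functions grow with $m$.
\end{remark}

\section{Design of the Worst-Case Network}\label{sec:design}

Section~\ref{sub:feedback} turns a slowly decaying disagreement into an unstable feedback loop. Section~\ref{sub:scalar} finds the slowest decay that the spectrum permits, and Section~\ref{sub:code} realizes it on a graph.

\subsection{From slow averaging to divergence}\label{sub:feedback}

Let $P$ be symmetric. We call vectors $u_i,v_i\in\R^d$, $i\in\mathcal N$, a \emph{test family} with \emph{response} $\varphi$ if
\[
\sum_iu_i=\sum_iv_i=0,\qquad |v_i^\top u_j|\le1,\qquad \sum_j(P^t)_{ij}\,v_i^\top u_j=\varphi(t)
\]
for all indices and all integers $t\ge0$. In particular, the last sum must not depend on $i$. Given $L_0>0$, define node functions on $\R\times\R^d$ by
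\begin{equation}\label{eq:nodes}
f_i=-\rho I+L_0A_i,\qquad A_i(s,y):=(v_i^\top y,\ s\,u_i).
\end{equation}
The matrices $A_i$ sum to zero, so $\fs=-\rho I$. In the network, however, the common component $s$ creates a disagreement along the vectors $u_i$. The vectors $v_i$ feed it back into $s$ for as long as it survives.

\begin{proposition}\label{prop:div}
Let $\Phi(z):=\sum_{t\ge0}\varphi(t)z^{-t-1}$ for $z>1$. If $k>L_0$ and
\begin{equation}\label{eq:crit}
L_0^2\,\Phi(1+\rho/k)>\rho k,
\end{equation}
then \eqref{eq:net} with \eqref{eq:nodes} has an exponentially growing solution.
\end{proposition}

\begin{proof}
We seek a solution $x_i[n]=\mu^n(1,y_i)$ with $\mu>1$. Let $\vartheta:=1/k$ for the explicit update and $\vartheta:=\mu/k$ for the implicit update, and put $z:=\mu+\vartheta\rho$. The second component of \eqref{eq:net} holds for $y=\vartheta L_0(zI-P)^{-1}u$. Then $v_i^\top y_i=\vartheta L_0\Phi(z)$ for every $i$, so the first component reduces to
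\[
z-1=\vartheta^2L_0^2\,\Phi(z).
\]
At $\mu=1$, the left side is the smaller one by \eqref{eq:crit}. For large $\mu$, it is the larger one, because $|\Phi(z)|\le1/(z-1)$ and $\vartheta L_0<z-1$. Hence the equation has a root $\mu>1$.
\end{proof}

\begin{example}\label{ex:two}
Take two agents, let the symmetric matrix $P$ have eigenvalues $1$ and $\lambda$, and set $u_i=v_i=(-1)^i$. Then $\Phi(z)=1/(z-\lambda)$, and each $A_i$ is an isometry of every $\ell_p$ norm on $\R^2$. With $L_0=L-\rho$, the network diverges whenever
\[
L<k<\frac{L^2/\rho-2L}{1-\lambda}.
\]
Thus \eqref{eq:old} has the correct order in the Euclidean case when $L/\rho$ is large.
\end{example}

\subsection{A scalar extremal problem}\label{sub:scalar}

An \emph{exponential sum on $[0,\lambda]$ of mass at most $D$} is a real sequence
\[
\phi(t)=\sum_{j=1}^J\nu_j\theta_j^t,\qquad \theta_j\in[0,\lambda],\qquad \sum_j|\nu_j|\le D,
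\]
indexed by integers $t\ge0$, with $0^0:=1$. Under Assumption~\ref{as:P}, a normalized linear measurement of the disagreement is such a sum with $D=\sqrt m$, and it is bounded by one (Appendix~\ref{app:main}). The next two lemmas determine how long a bounded sum can stay near one.

\begin{lemma}\label{lem:upper}
For $\lambda\in(0,1)$ and $\epsilon>0$, there exist $R\in(\lambda,1)$ and $C>0$ with the following property. If $D\ge1$ and $\phi$ is an exponential sum on $[0,\lambda]$ of mass at most $D$ with $\sup_t|\phi(t)|\le1$, then
\[
|\phi(t)|\le C\,R^{\,t-2(\sigma+\epsilon)\ln D},\qquad t\ge0.
\]
\end{lemma}

\begin{lemma}\label{lem:lower}
Fix $\lambda\in(0,1)$. For integers $T\to\infty$, there exist exponential sums $\phi$ on $[0,\lambda]$ of mass $O(Te^{T/(2\sigma)})$ such that, uniformly in $t$,
\[
|\phi(t)|\le1\ \text{ and }\ \phi(t)\ge-o(1)\quad\text{for all }t,\qquad
\phi(t)\ge1-o(1)\quad\text{for }t\le T-o(T).
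\]
\end{lemma}

\subsection{Realization on a coset graph}\label{sub:code}

Lemma~\ref{lem:lower} does not yet give a test family. It bounds $\phi(t)$, which corresponds to an average over pairs of agents, whereas $|v_i^\top u_j|\le1$ is required for every pair. We therefore need a graph with the prescribed spectrum on which the matrix $[\phi(\operatorname{dist}(i,j))]$ is entrywise close to a matrix of low rank.

Let $q$ be a large power of two. Let $\mathcal C\subset\F_q^q$ be the Reed--Solomon code of dimension $\lceil(1-\lambda)q\rceil$, consisting of the value tables of the polynomials of degree less than that number. This code and its dual are maximum distance separable~\cite{MS}. Writing $\operatorname{wt}$ for the number of nonzero entries, we thus have
\begin{equation}\label{eq:mds}
\operatorname{wt}(c)>\lambda q\quad(0\ne c\in\mathcal C),\qquad
\operatorname{wt}(\xi)>(1-\lambda)q\quad(0\ne\xi\in\mathcal C^\perp).
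\end{equation}

The agents are the elements of the additive group $\F_q^q/\mathcal C$. Two cosets are adjacent if they have representatives that differ in exactly one entry. Let $P$ describe the step that adds a uniform element of $\F_q$ to a uniformly chosen entry. For $\lambda q\ge2$, the graph is regular of degree $q(q-1)$, and \eqref{eq:net} is \eqref{eq:source} with unit edge weights and
\[
(a_i,b_i,c_i)=(1,\ 1/q,\ 1/q^2).
\]

The characters of the group are $\chi_\xi(g)=(-1)^{\operatorname{Tr}(\xi^\top g)}$, $\xi\in\mathcal C^\perp$, where $\operatorname{Tr}:\F_q\to\F_2$ is the trace. They form an orthogonal eigenbasis of the symmetric matrix $P$, with eigenvalues $1-\operatorname{wt}(\xi)/q$. Hence Assumption~\ref{as:P} holds by \eqref{eq:mds}.

\begin{proposition}\label{prop:code}
Fix $\lambda,\epsilon\in(0,1)$. For all sufficiently large $m$, one of these networks, with $q=O(\ln^3m)$, has a test family in dimension $d<m$ whose vectors $v_i$ span $\R^d$ and whose response satisfies
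\[
\varphi(t)\ge-\epsilon\quad\text{for all }t,\qquad
\varphi(t)\ge1-\epsilon\quad\text{for }t<(1-\epsilon)\sigma\ln m.
\]
\end{proposition}

The associated norm is the polyhedral norm
\begin{equation}\label{eq:norm}
\|(s,y)\|:=\max\Big\{|s|,\ \max_i|v_i^\top y|\Big\}.
\end{equation}
Since $|v_j^\top u_i|\le1$, every $A_i$ in \eqref{eq:nodes} has operator norm at most one.

\begin{remark}\label{rem:consensus}
These results also describe the consensus iteration $x[n+1]=Px[n]$ under Assumption~\ref{as:P}. By \eqref{eq:gammat} below, $(\sigma+\epsilon)\ln m$ iterations reduce the disagreement by a factor tending to zero as $m\to\infty$, for every norm on $\R^m$ and every $N$. In the network above, the initial state $x_i[0]=(0,u_i)$ gives $\gamma_t\ge\varphi(t)$. Hence $(\sigma-\epsilon)\ln m$ iterations may achieve almost no reduction.
\end{remark}

\section{Application to $\ell_p$ Norms}\label{sec:lp}

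The norm \eqref{eq:norm} is tailored to the network. We now fix the $\ell_p$ norm on $\R^m$, $1\le p\le\infty$. Let $p^*:=\max\{p,p/(p-1)\}$, with $p^*=\infty$ for $p\in\{1,\infty\}$. For either update, let $k_p$ be the infimum of all $k_0\ge L$ such that, for every $k>k_0$, every network satisfying Assumptions~\ref{as:f} and~\ref{as:P} in this norm has only bounded solutions.

\begin{theorem}\label{thm:lp}
There are absolute constants $C_1,C_2>0$ such that, for all $m\ge2$, $1\le p\le\infty$, $\lambda\in[1/2,1)$, and $L\ge10\rho>0$,
\[
C_1\min\{p^*,\ln m\}\le\frac{\rho(1-\lambda)}{L^2}\,k_p\le C_2\min\{p^*,\ln m\}.
\]
\end{theorem}

In this parameter range, a gain independent of both $m$ and $N$ therefore exists exactly when $1<p<\infty$.

\section{Conclusion}

The ultimate error estimate of~\cite{HSL} extends to blended dynamics that contract in any norm, but its dimension-free threshold does not. For undirected networks with nonnegative spectrum, we identified the coefficient of $\ln m$ in the worst-case gain, up to a relative error of $2\rho/L$. The corresponding coefficients for directed networks and for the $\ell_1$ and $\ell_\infty$ norms are not determined here.

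\appendix

\section{Proofs of Theorems~\ref{thm:suff}--\ref{thm:lp}}

\subsection{Proof of Theorem~\ref{thm:suff}}

Translate the states so that $s^*=0$, and put $h:=1/k$. We begin with two Euler estimates of a standard type (cf.~\cite{DJPB}). By Assumption~\ref{as:f}, the convex function $t\mapsto\|s+t\fs(s)\|$ has right derivative at most $-\rho\|s\|$ at zero. Therefore
\begin{equation}\label{eq:imp}
\|s-h\fs(s)\|\ge(1+h\rho)\|s\|.
\end{equation}
Since $\fs$ is $L$-Lipschitz, this implies $\rho\le L$. For $s':=s+h\fs(s)$, we have
\[
\|s'-h\fs(s')\|=\|s+h(\fs(s)-\fs(s'))\|\le(1+h^2L^2)\|s\|.
\]
Applying \eqref{eq:imp} to $s'$ gives
\begin{equation}\label{eq:exp}
\|s+h\fs(s)\|\le\frac{1+h^2L^2}{1+h\rho}\|s\|\le(1-h\rho_k)\|s\|,\qquad \rho_k:=\rho-\frac{2L^2}{k}.
\end{equation}
With $k':=k-2L\Gamma$, the condition $k>k^*$ yields $k'>0$, $0<h\rho_k<1$, and
\begin{equation}\label{eq:margin}
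\rho_kk'-L^2\Gamma\ge\rho k'-2L^2-L^2\Gamma=\rho(k-k^*)>0.
\end{equation}

Let $s:=\sum_i\zeta_ix_i$, $\tilde x_i:=x_i-s$, $V:=\|s\|$, and $E:=\|\tilde x\|_{\zeta,r}$. Note that $\|\sum_i\zeta_if_i(x_i)-\fs(s)\|\le LE$. Averaging \eqref{eq:net} and using \eqref{eq:imp} or \eqref{eq:exp}, we obtain
\begin{equation}\label{eq:V}
V[n+1]\le V[n]-h\rho_kV[\,\cdot\,]+hLE[\,\cdot\,].
\end{equation}
Let $w_i:=f_i(x_i)-\sum_j\zeta_jf_j(x_j)$, which has weighted mean zero. It can be split as
\[
w_i=\big(f_i(s)-\fs(s)\big)+\big(f_i(x_i)-f_i(s)\big)-\Big(\sum_j\zeta_jf_j(x_j)-\fs(s)\Big).
\]
Hence the disagreement satisfies
\begin{equation}\label{eq:dis}
\tilde x[n+1]=P\tilde x[n]+hw[\,\cdot\,],\qquad \|w\|_{\zeta,r}\le\beta+LV+2LE.
\end{equation}

We next prove boundedness. Define $U:=\sum_t\|P^t\tilde x\|_{\zeta,r}$, where the sum starts at $t=0$ for the explicit update and at $t=1$ for the implicit update. Then $0\le U\le\Gamma E$, and \eqref{eq:dis} gives in both cases
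\[
U[n+1]\le U[n]-E[\,\cdot\,]+h\Gamma\|w[\,\cdot\,]\|_{\zeta,r}
\le U[n]-hk'E[\,\cdot\,]+h\Gamma(\beta+LV[\,\cdot\,]).
\]
By \eqref{eq:margin}, there is $\vartheta$ with $L/k'<\vartheta<\rho_k/(L\Gamma)$. For some $\eta>0$, the function $Y:=V+\vartheta U$ thus satisfies
\[
Y[n+1]\le Y[n]-\eta\,(V[\,\cdot\,]+E[\,\cdot\,])+\vartheta h\Gamma\beta.
\]
Since $0\le Y\le V+\vartheta\Gamma E$, the sequence $Y$ is bounded. The same inequality then shows that $V$ and $E$ are bounded.

Let $\bar V$ and $\bar E$ be their upper limits. From \eqref{eq:V}, $\rho_k\bar V\le L\bar E$. Iterating \eqref{eq:dis} and using $\sum_t\gamma_t=\Gamma$ gives $\bar E\le h\Gamma(\beta+L\bar V+2L\bar E)$, that is, $k'\bar E\le\Gamma(\beta+L\bar V)$. With \eqref{eq:margin}, we conclude that
\[
\bar V\le\frac{L\Gamma\beta}{\rho(k-k^*)},\qquad
\bar E\le\frac{\Gamma\beta}{k'}\cdot\frac{k-k^*+L^2\Gamma/\rho}{k-k^*}\le\frac{\Gamma\beta}{k-k^*}.
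\]
Adding the two bounds proves \eqref{eq:error}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Part (i).} Take $x$ with $\sum_i\zeta_ix_i=0$ and $\|x\|_{\zeta,2}\le1$. Let $\psi$ be a linear functional of norm at most one with respect to $\|\cdot\|_{\zeta,2}$. Then $\phi(t):=\psi(P^tx)$ satisfies $|\phi(t)|\le1$.

By Assumption~\ref{as:P}, $P$ is self-adjoint for the Hilbert norm $(\sum_i\zeta_i|x_i|^2)^{1/2}$ built from \eqref{eq:john}. Thus $x=\sum_jx^{(j)}$ with orthogonal eigenvectors $x^{(j)}$ and eigenvalues $\theta_j\in[0,\lambda]$, and $\phi(t)=\sum_j\psi(x^{(j)})\theta_j^t$. Changing the signs of the $x^{(j)}$ preserves the Hilbert norm of their sum. For suitable signs, \eqref{eq:john} therefore gives
\[
\sum_j|\psi(x^{(j)})|=\psi\Big(\sum_j\pm x^{(j)}\Big)\le\sqrt m.
\]
Apply Lemma~\ref{lem:upper} with $D=\sqrt m$ and any $\epsilon'>0$, and maximize over $x$ and $\psi$. This yields
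\begin{equation}\label{eq:gammat}
\gamma_t\le\min\big\{1,\ CR^{\,t-(\sigma+\epsilon')\ln m}\big\}.
\end{equation}
Hence $\Gamma\le(\sigma+\epsilon')\ln m+1+C/(1-R)$. Since $k^*\le(L^2/\rho+2L)(\Gamma+2)$, the choice $\epsilon'=\epsilon\sigma/2$ proves (i).

\emph{Part (ii).} Apply Proposition~\ref{prop:code} with a small $\epsilon'\in(0,\epsilon)$, and put $T:=(1-\epsilon')\sigma\ln m$. Use the node functions \eqref{eq:nodes} with $L_0:=L-\rho$ and the norm \eqref{eq:norm}. If $d+1<m$, append coordinates on which $A_i=0$, and include their absolute values in the maximum in \eqref{eq:norm}. Then Assumptions~\ref{as:f} and~\ref{as:P} hold.

The weights $(\rho/k)(1+\rho/k)^{-t-1}$, $t\ge0$, sum to one. Those with $t<T$ sum to $1-(1+\rho/k)^{-\lceil T\rceil}\ge\rho T/(k+\rho T)$. Also, $L^2/\rho-2L=\rho(L_0^2/\rho^2-1)$. For every $k$ in the stated range, it follows that
\[
\frac\rho k\,\Phi\Big(1+\frac\rho k\Big)\ge\frac{1}{1+k/(\rho T)}-\epsilon'
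\ge\bigg(1+\frac{1-\epsilon}{1-\epsilon'}\Big(\frac{L_0^2}{\rho^2}-1\Big)\bigg)^{-1}-\epsilon'.
\]
Because $L_0>\rho$, the right side exceeds $\rho^2/L_0^2$ once $\epsilon'$ is small in terms of $\epsilon$ and $L/\rho$. This is \eqref{eq:crit}, so Proposition~\ref{prop:div} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lp}}

\emph{Upper bound.} Theorem~\ref{thm:suff} gives $k_p\le5(L^2/\rho)\sup\Gamma$, where the supremum is over the networks in question. For $r=2$, \eqref{eq:naive} gives $\Gamma=O(\ln m/(1-\lambda))$.

For $1<p<\infty$, we may instead take $r=p$, so that the $m$ coordinates decouple. Let $\Pi:=1_N\zeta^\top$, where $1_N$ is the all-ones vector. On scalar functions with weights $\zeta$, the operator $P^t-\Pi$ has norm at most $\lambda^t$ in $L_2$ and at most $2$ in $L_1$ and $L_\infty$. The Riesz--Thorin theorem gives $\gamma_t\le2\lambda^{2t/p^*}$. Hence $\Gamma\le2/(1-\lambda^{2/p^*})\le p^*/(1-\lambda)$.

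\emph{Lower bound.} Put $\Lambda:=\min\{p^*,\ln m\}$. Examples of lower dimension extend to $\R^m$ by setting $A_i=0$ on the extra coordinates. Example~\ref{ex:two} thus settles the case in which $\Lambda$ is below any fixed absolute constant, and we assume that $\Lambda$ is large.

For odd primes $\ell$, consider the $4$-regular Cayley graphs of $\mathrm{SL}_2(\F_\ell)$ generated by $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$ and their transposes. They have $N=\ell^3-\ell$ vertices, and the second smallest eigenvalues of their Laplacians $\mathcal L$ are bounded below by an absolute positive constant~\cite{Lub}. By Bertrand's postulate, we can choose $\ell$ with $e^{\Lambda/2}\le N\le e^\Lambda-1$. For an absolute integer $b$, the nontrivial eigenvalues of $P_0:=(I-\mathcal L/8)^b$ lie in $[0,1/2]$. Thus
\[
P:=I-2(1-\lambda)(I-P_0)
\]
is symmetric and stochastic and satisfies Assumption~\ref{as:P}.

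Given $k>L$, put $z:=1+\rho/k$ and $G:=(zI-P)^{-1}(I-\Pi)$. This matrix is symmetric, has zero row sums, and is invariant under the group. In particular, $\|G\|_\infty=\sum_j|G_{ij}|$ for every $i$. Let $g$ be the distance from the identity in the Cayley graph, minus its mean. The diameter is at least $\log_5N$, so $\|g\|_\infty\ge\frac12\log_5N$. Moreover, $\|(I-P)g\|_\infty\le2b(1-\lambda)$. From $g=G(zI-P)g$, we obtain
\begin{equation}\label{eq:G}
\|G\|_\infty\ge\Big(\frac\rho k+\frac1T\Big)^{-1},\qquad T:=\frac{\log_5N}{4b(1-\lambda)}.
\end{equation}

Let $\Sigma_{ij}:=\operatorname{sign}G_{ij}$, and let $\bar\Sigma$ be the common mean of the rows and columns of $\Sigma$. With the standard basis vectors $\mathbf e_i$, define
\[
u_j:=\tfrac12(\Sigma_{lj}-\bar\Sigma)_{l\in\mathcal N},\qquad v_i:=\tfrac12(\mathbf e_i-1_N/N).
\]
Then $v_i^\top u_j=(\Sigma_{ij}-\bar\Sigma)/4$. By group invariance, this is a test family, and $\Phi(z)=\|G\|_\infty/4$.

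Since $\|u_i\|_\infty\le1$ and $\|v_i\|_1\le1$, each $A_i$ has $\ell_\infty$ operator norm at most one. For $p\ge2$, its $\ell_p$ operator norm is therefore at most $(N+1)^{1/p}\le e$. For $p<2$, interchange $u_i$ and $v_i$. This transposes $A_i$ and preserves $\Phi$, so the same bound holds by duality.

Assumption~\ref{as:f} now holds with $L_0:=(L-\rho)/e$. By \eqref{eq:G}, condition \eqref{eq:crit} is satisfied if $k<T(L_0^2/4-\rho^2)/\rho$. For $L\ge10\rho$, we have $L_0^2/4-\rho^2\ge L^2/60$. Since also $k_p\ge L$, it follows that $k_p\ge TL^2/(60\rho)$. The inequality $\ln N\ge\Lambda/2$ completes the proof. \qed

\section{Proofs of Lemmas~\ref{lem:upper} and~\ref{lem:lower}}

\subsection{A harmonic function}

Both proofs use the same harmonic function. Let $Q(z):=z(z-\lambda)(1-\lambda z)$. The substitution $x=\lambda^{-1}\cos^2\tau+\lambda\sin^2\tau$ and \eqref{eq:gauss} give $\int_\lambda^{1/\lambda}Q(x)^{-1/2}dx=2\mathsf K$. Since $Q(1/x)=Q(x)/x^4$, the intervals $[\lambda,1]$ and $[1,1/\lambda]$ contribute equally. Consequently, the Schwarz--Christoffel integral
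\[
\frac1{\mathsf K}\int_z^1\frac{d\tau}{\sqrt{Q(\tau)}},
\]
with the root positive on $(\lambda,1/\lambda)$, maps the upper half-plane onto a rectangle. It sends $[0,\lambda]$ and $[1/\lambda,\infty]$ to the vertical sides with real parts $1$ and $-1$, respectively.

Let $\omega$ be its real part, extended by $\omega(\bar z)=\omega(z)$. Then $\omega$ is continuous on the Riemann sphere. By reflection, it is harmonic off the two slits, where $|\omega|<1$. Uniqueness for the Dirichlet problem gives $\omega(1/\bar z)=-\omega(z)$. Hence $\omega=0$ on the unit circle, and $\omega\ge0$ inside it by the maximum principle. Finally,
\begin{equation}\label{eq:grad}
|\nabla\omega(z)|=\frac1{\mathsf K|z-\lambda|}\le2\sigma\quad(|z|=1),\qquad
\frac{d\omega}{dx}(1)=-2\sigma.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:upper}}

By \eqref{eq:grad}, there is $R\in(\lambda,1)$ such that $|\nabla\omega|\le2\sigma+\epsilon$ for $R\le|z|\le1$. On $|z|=R$, we then have $0\le\omega\le(2\sigma+\epsilon)\ln(1/R)$. Choose $\eta\in(0,1)$ with $\eta\le\epsilon\ln(1/R)$ and $\omega\le1-\eta$ on this circle.

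Consider $\Psi(z):=\sum_j\nu_j/(z-\theta_j)$, which equals $\sum_t\phi(t)z^{-t-1}$ for $|z|>\lambda$. It satisfies
\[
|\Psi(z)|\le\frac{1}{|z|-1}\quad(|z|>1),\qquad |\Psi(z)|\le\frac{D}{\operatorname{dist}(z,[0,\lambda])}.
\]
The level set $\{\omega=-\eta\}$ is a compact subset of $\{|z|>1\}$. The level set $\{\omega=1-\eta\}$ is compact and avoids $[0,\lambda]$. Hence, for some $C$ depending only on $\lambda$ and $\eta$,
\[
\ln|\Psi|-(\omega+\eta)\ln D\le\ln C
\]
on both level sets. The left side is subharmonic, so the inequality holds throughout $\{-\eta\le\omega\le1-\eta\}$, and in particular on $|z|=R$. Cauchy's formula gives
\[
|\phi(t)|\le R^{t+1}\max_{|z|=R}|\Psi(z)|\le CR^tD^{2(\sigma+\epsilon)\ln(1/R)}=CR^{\,t-2(\sigma+\epsilon)\ln D}.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}

\emph{1) Choice of the points.} Put $D:=e^{T/(2\sigma)}>1$. Among all finite sets $\{\theta_1,\dots,\theta_J\}\subset[0,\lambda]$ of any cardinality, maximize
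\[
D^J\prod_{i<j}\frac{|\theta_i-\theta_j|}{1-\theta_i\theta_j}.
\]
This quantity is at most $D^J\lambda^{J(J-1)/2}$, and it equals $D$ for a single point. By compactness, a maximizer exists, and $1\le J=O(T)$. Define the Blaschke product
\[
B(z):=\prod_{j=1}^J\frac{z-\theta_j}{1-\theta_jz},
\]
and let $B_j$ be the same product without its $j$-th factor. Neither removing nor adding a point increases the maximized quantity, so
\begin{equation}\label{eq:fekete}
|B_j(\theta_j)|\ge1/D,\qquad |B(x)|\le1/D\quad(0\le x\le\lambda).
\end{equation}

The function $\ln|B|+\omega\ln D$ is subharmonic in the unit disk slit along $[0,\lambda]$. It is nonpositive on the boundary, and hence in the whole domain. It vanishes at $z=1$, so its derivative there along the real axis is nonnegative. With \eqref{eq:grad}, this gives
\begin{equation}\label{eq:Bprime}
T=2\sigma\ln D\le B'(1)=\sum_j\frac{1+\theta_j}{1-\theta_j}=O(T).
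\end{equation}

\emph{2) An exponential sum.} The rational function $(1-1/B(z))/(z-1)$ vanishes at infinity, and its only poles are simple poles at the $\theta_j$. Thus
\[
\frac{1-1/B(z)}{z-1}=\sum_j\frac{\nu_j}{z-\theta_j},\qquad \nu_j:=\frac{1+\theta_j}{B_j(\theta_j)}.
\]
By \eqref{eq:fekete}, $\phi_0(t):=\sum_j\nu_j\theta_j^t$ has mass at most $2JD=O(TD)$. Since $B(1/z)=1/B(z)$, its generating function is $\sum_t\phi_0(t)z^t=(1-B(z))/(1-z)$. Evaluating this at $1$ and at the zeros $\theta_j$ of $B$ gives
\begin{equation}\label{eq:two}
\sum_t\phi_0(t)=B'(1),\qquad
\sum_t\phi_0(t)^2=\sum_j\nu_j\sum_t\phi_0(t)\theta_j^t=\sum_j\frac{\nu_j}{1-\theta_j}=B'(1).
\end{equation}

\emph{3) Shape of the sum.} Fix $\delta>0$ and put $T_1:=\lceil(1+\delta)T\rceil$. By \eqref{eq:two}, $\phi_0/\sqrt{B'(1)}$ is bounded by one. Applying Lemma~\ref{lem:upper} to it with $\epsilon=\delta\sigma/2$ shows that $\sum_{t\ge T_1}|\phi_0(t)|\to0$. Then \eqref{eq:Bprime} and \eqref{eq:two} give
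\[
\sum_{t<T_1}(1-\phi_0(t))^2\le T_1-2B'(1)+B'(1)+o(1)\le\delta T+O(1).
\]
Since $\delta$ is arbitrary, we obtain $\Delta:=\sum_t(\phi_0(t)-\mathbf 1_{\{t<T\}})^2=o(T)$.

Let $\ell:=\lceil\sqrt{(1+\Delta)T}\rceil=o(T)$ and $\phi_1(t):=\ell^{-1}\sum_{l=0}^{\ell-1}\phi_0(t+l)$. This averaging multiplies each $\nu_j$ by a number in $[0,1]$, so it does not increase the mass. By the Cauchy--Schwarz inequality, $\phi_1$ differs from the same average of $\mathbf 1_{\{t<T\}}$ by at most $\sqrt{\Delta/\ell}=o(1)$ at every $t$. The latter average lies in $[0,1]$ and equals one for $t\le T-\ell$. Hence $\phi:=\phi_1/(1+\sqrt{\Delta/\ell})$ has the required properties. \qed

\section{Proof of Proposition~\ref{prop:code}}

By continuity of $\sigma$, we can fix $0<\lambda'<\lambda''<\lambda$ and $\tau$ with
\[
(1-\epsilon)\sigma(\lambda)<\tau<\sigma(\lambda').
\]
Put $T:=\lceil\tau\ln m\rceil$. Let $\phi(t)=\sum_j\nu_j\theta_j^t$ be given by Lemma~\ref{lem:lower} on $[0,\lambda']$. Its mass is at most a number $D\ge1$ with $\ln D=T/(2\sigma(\lambda'))+O(\ln T)$. Use the network of Section~\ref{sub:code} with a power of two $q\in[T^3,2T^3)$. For a coset $g$, let $\operatorname{wt}(g)$ be the least weight of a representative. All $o(1)$ terms below refer to $m\to\infty$ and are uniform in $g$ and $t$.

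\emph{1) A bounded function with controlled Fourier coefficients.} For $\theta\in[0,\lambda']$, let the random set $S\subset\{1,\dots,q\}$ contain each index independently with probability $\theta$. Define
\[
H_\theta(g):=\Pr\{g\text{ has a representative supported in }S\}.
\]
For fixed $S$, the cosets with this property form a subgroup. Its indicator is the average of the characters that are trivial on it. Hence $H_\theta$ is a convex combination of characters.

We claim that
\begin{equation}\label{eq:H}
0\le H_\theta(g)-\theta^{\operatorname{wt}(g)}\le e^{-2(\lambda-\lambda'')^2q}+(\lambda'/\lambda'')^{\lambda q/2}.
\end{equation}
Fix a representative $g_0$ of least weight. It is supported in $S$ with probability $\theta^{\operatorname{wt}(g)}$. By \eqref{eq:mds}, every other representative has weight greater than $\lambda q/2$.

Generate $S$ as $S_1\cap S_2$, where the independent sets $S_1$ and $S_2$ have inclusion probabilities $\lambda''$ and $\theta/\lambda''$. By Hoeffding's inequality, $|S_1|>\lambda q$ has probability at most $e^{-2(\lambda-\lambda'')^2q}$. If $|S_1|\le\lambda q$, then \eqref{eq:mds} allows at most one representative supported in $S_1$. If that representative differs from $g_0$, it is also supported in $S_2$ with conditional probability at most $(\lambda'/\lambda'')^{\lambda q/2}$. This proves \eqref{eq:H}.

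Let $M_0:=\sum_j\nu_jH_{\theta_j}$. The absolute values of its Fourier coefficients sum to at most $D$. Since $\ln D=O(T)$ and $q\ge T^3$, \eqref{eq:H} gives
\begin{equation}\label{eq:M0}
M_0(g)=\phi(\operatorname{wt}(g))+o(1),\qquad |M_0(g)|\le1+o(1).
\end{equation}

\emph{2) Behavior along the walk.} Let $Z_t$ be the position after $t$ steps of $P$, starting from zero. Put $T_2:=\lceil(T+\ln D)/\ln(1/\lambda)\rceil=O(T)$, so that $D\lambda^{T_2}=o(1)$. For $t\le T_2$, the steps use distinct entries and nonzero values, except with probability at most $t^2/q=o(1)$. In that event, $\operatorname{wt}(Z_t)=t$ by \eqref{eq:mds}, because $t<\lambda q/2$ for large $m$. Thus \eqref{eq:M0} gives
\[
\mathbb E\,M_0(Z_t)=\phi(t)+o(1),\qquad t\le T_2.
\]

Let $\bar M$ be the coefficient of the trivial character in $M_0$. All other characters have eigenvalues in $[0,\lambda]$, so $|\mathbb E\,M_0(Z_t)-\bar M|\le D\lambda^t$. Also, $|\phi(t)|\le D\lambda^t$. Taking $t=T_2$ shows that $\bar M=o(1)$, and the same two estimates cover all $t>T_2$. Therefore $M_1:=M_0-\bar M$ satisfies
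\begin{equation}\label{eq:M1}
|M_1(g)|\le1+o(1),\qquad \mathbb E\,M_1(Z_t)=\phi(t)+o(1)\quad\text{for all }t\ge0.
\end{equation}

\emph{3) Reduction of the dimension.} Write $M_1=\sum_{\chi\ne1}\hat M_\chi\chi$ and $D_1:=\sum_\chi|\hat M_\chi|\le D$. Draw
\[
d_0:=\lceil2T^2D^2\ln(4N)\rceil
\]
characters independently with probabilities $|\hat M_\chi|/D_1$, and average the functions $D_1\operatorname{sign}(\hat M_\chi)\chi$. At each $g$, Hoeffding's inequality shows that this average differs from $M_1(g)$ by more than $1/T$ with probability at most $1/(2N)$. Some outcome is therefore within $1/T$ of $M_1$ everywhere.

Collect equal characters in this outcome and divide by a factor $1+o(1)$. By \eqref{eq:M1}, we obtain
\[
M=\sum_{l=1}^dw_l\chi_l,\qquad |M(g)|\le1,\qquad \mathbb E\,M(Z_t)=\phi(t)+o(1),
\]
where $d\le d_0$, the $\chi_l$ are distinct nontrivial characters, and all $w_l\ne0$. Since $\ln N\le q\ln q$,
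\[
\ln d\le2\ln D+O(\ln T)=\Big(\frac{\tau}{\sigma(\lambda')}+o(1)\Big)\ln m.
\]
Hence $d<m$ for large $m$.

\emph{4) The test family.} For each coset $i$, set
\[
u_i:=(\chi_l(i))_{l=1}^d,\qquad v_i:=(w_l\chi_l(i))_{l=1}^d.
\]
By orthogonality of characters, both families sum to zero and the $v_i$ span $\R^d$. Moreover, $v_i^\top u_j=M(i+j)\in[-1,1]$. Every element of the group is its own inverse, so
\[
\sum_j(P^t)_{ij}\,v_i^\top u_j=\mathbb E\,M(Z_t)=\phi(t)+o(1),
\]
and this sum does not depend on $i$. Finally, $T-o(T)>(1-\epsilon)\sigma(\lambda)\ln m$ for large $m$. The required bounds on the response now follow from Lemma~\ref{lem:lower}. \qed

\end{document}
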